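# Asymmetric fragmentation processes with concave current and non-KPZ current fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rákos and Schütz showed that the current of an integrable fragmentation process, started from a step, has Tracy–Widom fluctuations of order $t^{1/3}$. We show that the stationary state and the hydrodynamic limit do not determine this behaviour. We allow the breakup of a cluster to depend on the piece that joined it in the preceding time step. For any function that is $o(t)$ we construct such a process whose current fluctuations exceed that function along a sparse sequence of times, on every ray inside the rarefaction fan. No centring and scaling of its current gives a continuous limit law. The process has the same allowed moves, Bernoulli stationary measures, stationary current and fan as the integrable one. The modification concerns only large clusters, but is not of finite range on the lattice. In a second example, in continuous time and without memory, single particles break off with rates arbitrarily close to 1. The current is strictly concave, yet at sufficiently high density the stationary current variance along the characteristic grows at least like $t^{1-\epsilon}$.

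## I. Introduction

For a growing list of driven lattice gases the current emerging from a step profile is known to fluctuate like the largest eigenvalue of a random matrix. Johansson proved this for the totally asymmetric simple exclusion process (TASEP) [1]. Rákos and Schütz [2] obtained it by Bethe ansatz for a fragmentation process due to Priezzhev. Later work covers other integrable models [3,4] and general initial states [5]. Here we ask how much of the result of Ref. [2] survives if integrability is given up while the stationary state and current are kept.

In the process of Ref. [2] a cluster is a maximal string of occupied sites of $\mathbb Z$. In each time step the front $m$ particles of a cluster of size $n$ advance by one site with probability
$$
\varphi(m|n)=w(n-m)\,p^m,\qquad w(0)=1,\quad w(l)=1-p\ \ (l\ge1), \tag{1}
$$
where $0\le m\le n$ and $0<p<1$. The Bernoulli measures are stationary and carry the strictly concave current
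$$
j(\rho)=\frac{p\rho(1-\rho)}{1-p\rho}. \tag{2}
$$
In the step initial state exactly the sites $x\le0$ are occupied. The infinite cluster sheds independent pieces with law $(1-p)p^m$.

Let $J(x,t)$ be the number of particles to the right of $x$ at time $t$. Up to its initial value this is the time-integrated current. On the Euler scale
$$
\frac{J([vt],t)}{t}\to G(v)=\max_\rho\,\bigl(j(\rho)-v\rho\bigr). \tag{3}
$$
Inside the fan $-p/(1-p)<v<p$ the fluctuations are of order $t^{1/3}$ and are governed by $F_{\rm GUE}$ [2].

KPZ scaling theory [6] predicts this law, including its amplitude, from $j$ and the compressibility alone. Exceptions are known or expected for noise with long-range correlations [7] or heavy tails [8], and for quenched disorder [9]. We know of no earlier counterexample with homogeneous dynamics, one conservation law, exponential tails and $j''\neq0$.

We give the clusters one time step of memory. A *rule* is a family of stochastic matrices $T_n(m,m')$, $0\le m,m'\le n$. If the rear $m$ particles of a cluster of size $n$ moved in the last step, its front $m'$ particles move in the next step with probability $T_n(m,m')$. Clusters are updated independently, and the infinite cluster behaves as before. We call the rule *balanced* if
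$$
\varphi(m|n)\,T_n(m,m')=\varphi(m'|n)\,T_n(m',m). \tag{4}
$$
Every balanced rule has Bernoulli stationary states with the current (2), see Sec. III A. We call the rule *positive* if all its entries are positive. It then permits exactly the same histories as (1), so it has no additional conservation law.

**Theorem 1.** *Let $0<p<1$, let $n_0\in\mathbb N$, and let $\varepsilon(t)>0$ tend to zero. There are a positive balanced rule, with $T_n(m,m')=\varphi(m'|n)$ for $n\le n_0$, and times $t_k\to\infty$ such that the following holds for the step initial state and every $v\in(-p/(1-p),p)$.*

*(i) The limit (3) holds in probability.*

*(ii) The fluctuations about any centre satisfy*
$$
\liminf_{k\to\infty}\ \inf_{c\in\mathbb R}\ \mathrm{Prob}\Bigl[\,|J([vt_k],t_k)-c|\ge\varepsilon(t_k)\,t_k\Bigr]\ \ge\ \frac{1-p}{4e}.
$$

*(iii) There are no constants $c_t$ and $b_t>0$ for which $(J([vt],t)-c_t)/b_t$ converges to a law without atoms.*

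*(iv) $\mathbb E J([vt],t)-tG(v)\ge\varepsilon(t)\,t$ for infinitely many $t$.*

The proof of (i) applies to every positive balanced rule whose pieces obey the tail bound (10) below. In this class the fluctuations are therefore always $o(t)$, and by (ii) no better bound holds. By (iv) the $t^{1/3}$ correction to the mean, from which Ref. [2] infers a $t^{-2/3}$ correction to the density, is lost as well.

The mechanism is as follows. Clusters of a certain special size are stable, but ordinary collisions almost never produce them. A rare heavy piece can produce them, and it does so at a positive density along its whole path through the fan. One random event thus immobilizes a number of particles proportional to $t$. We build infinitely many such mechanisms, with separated time scales, into one rule.

In Sec. II we treat a simpler continuous-time process. It shows that the stationary KPZ exponent can fail without memory and without small rates. In Sec. III we prove Theorem 1, and Sec. IV contains our conclusions. Two elementary estimates are placed in the appendices.

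## II. Continuous-time process

### A. Known results

Number the vacancies from left to right. Let $n_i\ge0$ be the size of the possibly empty cluster between vacancies $i$ and $i+1$. Suppose that single particles break off a cluster of size $n\ge1$ at a bounded rate $g(n)>0$. The $n_i$ then form a totally asymmetric zero-range process, and $g\equiv1$ is the TASEP. Put
$$
\gamma(n)=\frac1{g(1)\cdots g(n)},\qquad F(z)=\sum_{n\ge0}\gamma(n)z^n,\qquad u(z)=z\,(\ln F)'(z).
$$
For $z$ below the radius of convergence, the product measure with marginals $\gamma(n)z^n/F(z)$ is stationary. By Burke's theorem the particles entering cluster 1 after time 0 form a Poisson process $N(t)$ of rate $z$, independent of $(n_i(0))_{i\ge1}$ [10]. On the lattice $\rho=u/(1+u)$ and $j=(1-\rho)z$, so $u''>0$ implies $j''<0$.

The integrated current across the characteristic is
$$
Y(t)=N(t)-\sum_{i=1}^{x}n_i(t),\qquad x=[t/u'(z)]. \tag{5}
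$$
Clearly $\operatorname{Var}Y(t)=O(t)$. Balázs, Komjáthy and Seppäläinen [11] proved that the variance is of order $t^{2/3}$ for nondecreasing concave $g$ with geometrically decreasing increments. Without monotonicity the trivial exponent 1 cannot be improved.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. For each $A>1$ there are rates $g(n)\in\{A^{-1},1,A\}$ such that $F$ has radius of convergence 1, $j''<0$ on $(0,1)$, and in the stationary state with fugacity $z\in(0,1)$*
$$
\liminf_{t\to\infty}\frac{\operatorname{Var}Y(t)}{t^{1-\beta}}>0\qquad\text{whenever}\qquad \beta=C_0\frac{\ln(1/z)}{\ln A}<1. \tag{6}
$$

One makes $\beta$ small either by taking $A$ large at given $z$, or by taking $z$ close to 1 at given $A$.

### B. Calculation

Fix a large integer $D$. For $d=1,2,4,8,\dots$ set
$$
g(n)=A\ \text{ on }\ (Dd,(D+1)d],\qquad g(n)=A^{-1}\ \text{ on }\ ((D+1)d,(D+2)d], \tag{7}
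$$
and let $g(n)=1$ elsewhere. Then $\gamma\le1$, with equality outside a set $B$ that satisfies $|B\cap[0,k]|\le4k/D$ for all $k$.

Writing $(n)_r$ for the falling factorial, we have
$$
\sum_{n\in B}(n)_rz^{n-r}=(1-z)\sum_{k\ge r}z^{k-r}\sum_{n\in B,\,n\le k}(n)_r\le\frac{4\,(r+1)!}{D\,(1-z)^{r+1}} .
$$
Hence $F^{(r)}(z)=r!\,(1-z)^{-r-1}(1+O(1/D))$ for $r\le3$, uniformly in $z$ and $A$. It follows that
$$
u''=2(\ln F)''+z(\ln F)'''=\frac{2+O(1/D)}{(1-z)^2}+z\,\frac{2+O(1/D)}{(1-z)^3},
$$
which is positive for a suitable absolute $D$. Also $u\to\infty$ as $z\to1$, so all densities occur.

We bound the variance with an almost conserved quantity, in the spirit of Mazur's inequality [12]. For large $t$ let $d$ be the least power of two with $A^d\ge t^4$. Then $d\le8\ln t/\ln A$. Put $n_*=(D+1)d$ and
$$
\Psi(s)=\sum_{i=1}^x\mathbf 1\{n_i(s)\ge n_*\},\qquad q=\mathrm{Prob}[n_1\ge n_*].
$$
Since $\gamma((D+2)d)=1$, we have $q\ge(1-z)z^{(D+2)d}\ge(1-z)t^{-\beta}$ with $C_0=8(D+2)$.

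On the other hand $\gamma(n_*)\le t^{-4}$. A given cluster therefore passes between the sizes $n_*-1$ and $n_*$ at mean rate at most $At^{-4}$ in each direction. This gives $\|\Psi(t)-\Psi(0)\|_2\le x\,(2At^{-3})^{1/2}$.

The sum $\Sigma=\sum_{i=1}^xn_i(t)$ has variance $O(t)$, and $N(t)$ is independent of $\Psi(0)$. Thus
$$
-\operatorname{Cov}(Y(t),\Psi(0))=\operatorname{Cov}(\Sigma,\Psi(0))=\operatorname{Cov}(\Sigma,\Psi(t))+O(1)\ge xq\,(n_*-u)+O(1). \tag{8}
$$
For $\beta<1$ we have $xq\to\infty$, so the right side eventually exceeds $xq$. As $\operatorname{Var}\Psi(0)\le xq$, the Cauchy–Schwarz inequality yields $\operatorname{Var}Y(t)\ge xq$. This proves (6). ∎

## III. The discrete-time fragmentation process

### A. Stationary state and cluster variables

Each cluster now consists of a *resting part* $l$ and a *piece* $m$ that has just arrived. Let all these variables be independent, with weights $w(l)z^l$ and $(pz)^m$. Then $n=l+m$ has law $(1-z)z^n$, which describes the Bernoulli measure with $\rho=z$. Given $n$, the piece has law $\varphi(\cdot|n)$.

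A time step replaces $(l,m)$ by $(n-m',m')$ and hands $m'$ to the next cluster. By (4) this preserves the product measure. Each vacancy moves left by
$$
f(z)=\frac{pz}{1-pz}
$$
sites on average, so the current is $(1-\rho)f(\rho)$, which is (2). We write $f_1=f(1)=p/(1-p)$.

Performing the updates one at a time also shows that successive pieces passing a vacancy are independent, with law $(1-pz)(pz)^m$. The emission law of the infinite cluster is thus the limit $\rho\to1$ of the stationary one, for every balanced rule.

Among rules that update the clusters independently, memory is necessary for such an example. This follows from the factorization criterion of Ref. [13], or directly as follows. For a memoryless rule $\tilde\varphi$, independence of two adjacent cluster sizes after one step forces the two fragments of a cluster to be independent, as one sees from generating functions. Hence $\tilde\varphi(m|n)=\tilde w(n-m)\tilde v(m)$ with $\tilde v(0)=1$. The current (2) fixes the logarithmic derivative of $\sum\tilde v(m)z^m$. So $\tilde v(m)=p^m$, and normalization gives $\tilde\varphi=\varphi$.

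In the step initial state, cluster 0 is infinite and clusters $1,2,\dots$ are empty. We place the update of cluster $i$ in time step $s+i$ at the vertex in *column* $i$ and *row* $s$. Its inputs are $(l_{i,s-1},m_{i-1,s})$ and its outputs are $(l_{i,s},m_{i,s})$. The boundary data are $l_{i,0}=0$ and the independent source pieces $m_{0,s}$. The vertices can be updated row by row.

Let $X(i,s)=\sum_{s'\le s}m_{i,s'}$. This is the number of particles that have passed vacancy $i+1$ by time $s+i$. The $N$th particle lies to the right of $x$ exactly when it has passed vacancy $N+x$. Therefore
$$
J(x,t)\ge i+1-x\iff X(i,t-i)\ge i+1-x\qquad(\max(0,x)\le i\le t). \tag{9}
$$

### B. Definition of the rule

The parameters are integers $0=M_0<M_1<\cdots$ and $2\le K_1<K_2<\cdots$, both with gaps at least 2, and positive numbers $1=\Theta_0\ge\Theta_1\ge\cdots$ tending to zero.

A piece has rank $\lambda(m)=k$ if $M_k\le m<M_{k+1}$. A resting part has rank $\kappa(l)=k$ if $l=K_k$, and rank 0 otherwise. A cluster of size $n$ with incoming piece $m$ is updated in three steps.

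1. Draw an integer $r\ge0$ with $\mathrm{Prob}[r\ge k]=\Theta_k$, and put $R=\max(r,\lambda(m))$.
2. Draw $y$ from $\varphi(\cdot|n)$, conditioned on $\max(r,\lambda(y))=R$.
3. If $\kappa(n-m)\le R$ and $\kappa(n-y)\le R$, set $m'=y$. Otherwise set $m'=m$.

For fixed $r$ the conditions are symmetric in $m$ and $y$, so the rule is balanced. It reduces to (1) if $r$ is large enough, so it is positive. It also reduces to (1) if $n<\min(K_1,M_1)$.

The *$k$th truncated rule* is obtained by replacing $r$ with $\min(r,k-1)$ and setting $K_j=M_j=\infty$ for $j>k$. For this rule write $K=K_k$ and $M=M_k$. Call a piece *heavy* if $m\ge M$ and *light* otherwise. The definition gives three properties.

- All pieces in a row are heavy, or all are light.
- In a light row a resting part of size $K$ is neither created nor destroyed. A column with this resting part transmits the piece unchanged.
- In a heavy row $m'=\min(n,M+\xi)$, where the $\xi$ are independent with law $(1-p)p^\xi$.

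In Appendix B we prove that
$$
\mathrm{Prob}[m_{i,s}=y]\le C(p)\,p^y \tag{10}
$$
for the full and the truncated rules and arbitrary initial resting parts. The bound also holds if the source pieces are conditioned to be light.

### C. Asymptotic form of the density profile

We treat two settings together, with a scale parameter $L\to\infty$.

- **(a)** The full rule. Here we put $S=\mathbb N_0$ and $M=\infty$.
- **(b)** A truncated rule, with source pieces conditioned to be light. Here $M\to\infty$ with $L$, the other parameters are fixed, and $S=\mathbb N_0\setminus\{K\}$. We assume that $K$ is at least the constant $K_*(p)$ of Appendix A.

In both settings, resting parts that start in $S$ stay in $S$. For each $n$ the matrix $T_n$ is eventually independent of $L$, and it is positive between states with resting parts in $S$. Define
$$
W_S(z)=\sum_{l\in S}w(l)z^l,\qquad u_S=z(\ln W_S)',\qquad \Gamma_S(a,b)=\sup_{0\le z<1}\bigl(bf(z)-au_S(z)\bigr). \tag{11}
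$$
By Appendix A, the function $\chi_S=f'/u_S'$ decreases strictly from $f_1$ to 0. If $a=b\chi_S(z)$, the supremum in (11) is attained at $z$.

We allow deterministic initial resting parts $l_{i,0}\in S$ of total mass $O(L)$. All indices are $O(L)$. The estimates hold along arbitrary sequences of such data, and hence uniformly. Since no monotone coupling is available, we adapt the entropy methods of Refs. [14,15].

Update the vertices $1\le i\le N$, $1\le s\le N'$ row by row. At each stage record $\omega=(l_1,\dots,l_N;m_1,\dots,m_{N'})$, the current resting part of each column and the current piece of each row. For the law $\mu$ of $\omega$ put
$$
\mathcal H(\mu)=\sum_\omega\mu(\omega)\ln\frac{\mu(\omega)}{\pi(\omega)},\qquad \pi(\omega)=\prod_iw(l_i)\prod_s(1-p)p^{m_s}.
$$
Initially $\mathcal H=-\sum_i\ln w(l_{i,0})-N'\ln(1-p^M)$. This is $O(L)$, and it is $o(L)$ for empty initial clusters.

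If one vertex update, with kernel $T$, turns $\mu$ into $\mu'$, then (4) gives
$$
\mathcal H(\mu)-\mathcal H(\mu')=\sum_{\omega,\omega'}\mu(\omega)T(\omega,\omega')\ln\frac{\mu(\omega)T(\omega,\omega')}{\mu'(\omega')T(\omega',\omega)}\ \ge0 . \tag{12}
$$
Let $\nu$ be the product measure with weights $w(l)z_i^l$, $l\in S$, in column $i$, and $(pz_N)^m$ in every row. With $D(\cdot|\cdot)$ denoting relative entropy,
$$
\mathcal H(\mu)=D(\mu|\nu)+\sum_i\bigl(\mathbb El_i\ln z_i-\ln W_S(z_i)\bigr)+\sum_s\Bigl(\mathbb Em_s\ln z_N+\ln\frac{1-pz_N}{1-p}\Bigr). \tag{13}
$$
The mean total mass is $O(L)$, so the choice $z_i=1/2$ shows that $\mathcal H\ge-O(L)$. The sum of the decrements (12) is therefore $O(L)$.

**Lemma 1.** *Take $N=N'$ proportional to $L$ and choose a vertex $(i,s)$ uniformly. Just before its update, record the incoming piece $m$ and the current resting parts, indexed relative to column $i$ and set to 0 outside the square. The resulting laws on $S^{\mathbb Z}\times\mathbb N_0$ are tight. Every limit is a mixture, over $0\le z<1$, of the product measures with weights $w(l)z^l$ and $(pz)^m$.*

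*Proof.* All coordinates have bounded means, which gives tightness. Let $\mu$ be a limit, and let $\mu'$ be its image under the update of $(l_0,m)$.

The right side of (12) is a relative entropy, and its average over the vertices is $O(1/L)$. By Pinsker's inequality the two joint laws compared in (12) agree in the limit. Condition on $l_0+m$ and on all $l_d$ with $d\ne0$. Let $\psi$ and $\psi'$ be the conditional densities of $\mu$ and $\mu'$ with respect to $w(l_0)p^m$. By (4) and positivity, $\psi(\omega)=\psi'(\omega')$ for all pairs of states. Hence $\mu'=\mu$, and the conditional law of $(l_0,m)$ is proportional to $w(l_0)p^m$.

The state after vertex $(i,s)$ is the state before vertex $(i+1,s)$. So $\mu$ is invariant under shifts of $(l_d)$, and the same conditional law holds for every pair $(l_d,m)$.

Any resting part can be emptied into $m$. Given the resting parts outside a finite set, the density of the remaining variables with respect to $p^m\prod w(l_d)$ thus depends only on their sum. In particular $(l_d)$ is exchangeable given $m$.

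By de Finetti's theorem, given their empirical law $P$, the $l_d$ are independent with law $P$ and are independent of $m$. Let $Q$ be the conditional law of $m$. Since $P$ is determined by the $l_d$ with $d\neq 0$, the ratio $P(l)Q(m)/(w(l)p^m)$, $l\in S$, depends only on $l+m$. Comparing $(l,m)$ with $(0,l+m)$, first for $l=1$ and then for general $l$, gives $Q(m)\propto(pz)^m$ and $P(l)\propto w(l)z^l$. Finally $z<1$ because $S$ is infinite. ∎

The height $h(i,s)=X(i,s)+\sum_{i'>i}l_{i',0}$ satisfies
$$
h(i,s)-h(i,s-1)=m_{i,s},\qquad h(i-1,s)-h(i,s)=l_{i,s}.
$$

**Lemma 2.** *If $s'\ge s$ and $(i'-i)/L$ is bounded below by a positive constant, then*
$$
\mathbb E\bigl(h(i',s')-h(i,s)-\Gamma_S(i'-i,s'-s)\bigr)_+=o(L).
$$

*Proof.* Pass to a subsequence on which $(i,s)/L\to(x,y)$ and $(i',s')/L\to(x',y')$, and on which the law in Lemma 1 converges for a sufficiently large square.

Let $\bar l$ and $\bar m$ be the averages of the incoming resting parts and the outgoing pieces at $\ell$ consecutive vertices of a row. Under one of the limiting product measures, the pieces along the row form a stationary Markov chain. It is ergodic, because 0 can be reached from every state. Hence $\bar m\to f(z)$ and $\bar l\to u_S(z)$ as $\ell\to\infty$. For $a,b\ge0$ it follows that
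$$
\lim_{\ell\to\infty}\lim_{L\to\infty}L^{-2}\sum_{\rm vertices}\mathbb E\bigl(b\bar m-a\bar l-\Gamma_S(a,b)\bigr)_+=0 . \tag{14}
$$
Both limits may be taken under the expectation. Indeed, the integrand is at most $b\bar m$, which is uniformly integrable by (10).

Choose a smooth probability density $\eta$ with compact support in $(0,\epsilon)^2$, where $\epsilon<x'-x$. Put $(a,b)=(x'-x-\epsilon,\,y'-y)$ and
$$
\phi(\cdot)=\int_0^1\eta\bigl(\cdot-(x,y)-\tau(a,b)\bigr)\,d\tau .
$$
Let $\langle h\rangle_P$ be the average of $h([L\,\cdot],[L\,\cdot])/L$ against $\eta(\cdot-P)$. Summation by parts gives
$$
\langle h\rangle_{(x+a,y+b)}-\langle h\rangle_{(x,y)}=L^{-2}\sum_{\text{vertices }P}\phi(P/L)\,(b\bar m-a\bar l),
$$
up to an error of mean absolute value $O(\ell/L)$. Since $\int\phi=1$, (14) shows that the excess of this difference over $\Gamma_S(a,b)$ tends to zero in mean.

The height decreases in $i$ and increases in $s$. For large $L$ we thus have
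$$
\langle h\rangle_{(x+a,y+b)}\ge h(i',s')/L,\qquad \langle h\rangle_{(x,y)}\le h(i,s+[2\epsilon L])/L .
$$
By (10), the last quantity exceeds $h(i,s)/L$ by $O(\epsilon)$ in mean. Now let $\epsilon\to0$. ∎

**Lemma 3.** *Let the clusters start empty, and let $s/L\to b>0$.*

*(a) If $i/L\to x>0$, then $X(i,s)/L\to\Gamma_S(x,b)$ in mean.*

*(b) Let $0<x_1<x_2<bf_1$ and $y\in S$. The number of even $i\in(x_1L,x_2L]$ with $l_{i,s}=y$, divided by $L$, converges in probability to*
$$
\frac12\int_{x_1}^{x_2}\frac{w(y)z^y}{W_S(z)}\,dx,\qquad z=\chi_S^{-1}(x/b).
$$

*Proof.* Here $h=X$. Pass to a subsequence on which the bounded monotone functions $\mathbb EX([xL],s)/L$ converge to a function $H(x)$. Lemma 2, started at $(0,0)$, gives $0\le H(x)\le\Gamma_S(x,b)$ for $x>0$.

Put $x(z)=b\chi_S(z)$ and $i(z)=[Lx(z)]$. Fix $\zeta\in(0,1)$, take $N=i(\zeta)$ and $N'=s$, and define $z_i$ by $x(z_i)=i/L$. Apply (13) after the last update. At that stage $l_i=X(i-1,s)-X(i,s)$, and the pieces sum to $X(N,s)$. Summing by parts and using $\int_z^1f(z')\,dz'/z'=\ln\frac{1-pz}{1-p}$, we obtain
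$$
o(L)\ge\mathcal H(\mu)=D(\mu|\nu)+\int_{z_N}^1\Bigl(sf(z)-i(z)u_S(z)-\mathbb EX(i(z),s)\Bigr)\frac{dz}z-N\ln W_S(z_N).
$$
The integrand is $O(L)$, because $x(z)u_S(z)\le bf(z)$. Dominated convergence gives
$$
\limsup_{L\to\infty}\frac{D(\mu|\nu)}L+\int_\zeta^1\bigl(\Gamma_S(x(z),b)-H(x(z))\bigr)\frac{dz}z\le bf_1\ln W_S(\zeta). \tag{15}
$$
Both terms on the left are nonnegative, and the right side vanishes as $\zeta\to0$. Thus $H=\Gamma_S(\cdot,b)$ on a dense subset of $(0,bf_1)$. Both functions vanish for $x\ge bf_1$. By monotonicity and the continuity of $\Gamma_S$, we get $\mathbb EX(i,s)/L\to\Gamma_S(x,b)$ for every $x>0$. Together with Lemma 2 this proves (a).

The marginal of $\nu$ on the columns $(x_1L,x_2L]$ does not depend on $\zeta$ once $\zeta$ is small. By (15), the corresponding marginal of $\mu$ has relative entropy $D=o(L)$ with respect to it. Under $\nu$, a fixed deviation from the limit in (b) has probability $e^{-cL}$ or less. The inequality $\mu(E)\le(D+\ln2)/\ln(1/\nu(E))$ proves (b). ∎

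### D. Calculation of the effect of one heavy piece

Consider the $k$th truncated rule with the step initial state, and let $S=\mathbb N_0\setminus\{K\}$. We let $M\to\infty$ and observe the process at time $t=\lceil p^{-M}\rceil$.

**Lemma 4.** *Let $0<\alpha<p/2$ and $K\ge\max\{K_*,\,4/(\alpha(1-p))\}$. There is $\delta>0$ with the following property. Condition on row $s_0$ being the only heavy one among rows $1,\dots,t$. Then*
$$
\mathrm{Prob}\bigl[X(i,t-i)\le\Gamma_S(i,t-i)-\delta t\bigr]\to1,
$$
*uniformly for $(1-p)t/4\le s_0\le(1-p)t/2$ and $\alpha t\le i\le(p-\alpha)t$.*

*Proof.* We use Sec. III C with $L=t$, along subsequences on which $i/t$ and $s_0/t$ converge. Error terms are meant in probability.

Put $s=t-i$ and $i_0=[is_0/s]$. The ray from the origin to $(i,s)$ meets the heavy row at column $i_0$. We have $i_0\ge\alpha(1-p)t/4-1$ and $i-i_0\ge i/2\ge\alpha t/2$.

Lemma 3 applies up to row $s_0-1$, and the pieces in row $s_0$ have mean $O(\ln t)$. Hence $X(i_0,s_0)=\Gamma_S(i_0,s_0)+o(t)$.

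Let $\Delta$ be the number of columns in $(i_0,i]$ whose resting part after row $s_0$ equals $K$. We first bound it from below. For $i'\in(i_0,(1+\alpha)i_0]$ the ratio $i'/s_0$ stays in a compact subset of $(0,f_1)$ that depends only on $\alpha$ and $p$. By Lemma 3(b), with probability tending to one, at least $ct$ even columns in this range have resting part $K+1$ before the heavy row. Here $c=c(\alpha,K,p)>0$.

Such a column is left with resting part $K$ if $\xi_{i'-1}=0$ and $\xi_{i'}=1$. These events are independent and have probability $p(1-p)^2$. Therefore $\Delta\ge\delta t$ with probability tending to one, where $\delta=cp(1-p)^2/2$.

Also with probability tending to one, the total mass $X(0,s_0)$ is at most $t/(1-p)$. In that case $\Delta\le\alpha t/4$.

Now condition on the first $s_0$ rows. In the later rows, the columns with resting part $K$ transmit every piece and no new ones appear. Deleting these columns leaves a system in setting (b), with initial mass $O(t)$. Its $i-i_0-\Delta\ge\alpha t/4$ columns between $i_0$ and $i$ initially hold the mass
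$$
X(i_0,s_0)-X(i,s_0)-K\Delta .
$$
The mass that leaves the last of them by row $s$ is $X(i,s)-X(i,s_0)$. Lemma 2 for the reduced system therefore reads
$$
X(i,s)-X(i_0,s_0)+K\Delta\le\Gamma_S(i-i_0-\Delta,\,s-s_0)+o(t). \tag{16}
$$
By (A2),
$$
\Gamma_S(i-i_0-\Delta,s-s_0)-\Gamma_S(i-i_0,s-s_0)\le\frac{2f_1}{\alpha}\,\Delta\le\frac K2\,\Delta .
$$
Homogeneity gives $\Gamma_S(i_0,s_0)+\Gamma_S(i-i_0,s-s_0)=\Gamma_S(i,s)+o(t)$. So (16) implies
$$
X(i,s)\le\Gamma_S(i,s)-K\Delta/2+o(t).
$$
Since $K\ge4$, the lemma follows. ∎

### E. Asymptotic form of the distribution function

We now prove Theorem 1. The function $V_S(a)=a-\Gamma_S(a,1-a)$ is an increasing homeomorphism of $[0,p]$ onto $[-f_1,p]$. Put $G_S(v)=V_S^{-1}(v)-v$, which is positive inside the fan.

For $i=[at]$, Lemma 3(a) gives
$$
X(i,t-i)-(i+1-[vt])=(v-V_S(a))\,t+o(t).
$$
By (9), in both settings of Sec. III C,
$$
J([vt],t)/t\to G_S(v)\quad\text{in probability}, \tag{17}
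$$
uniformly on compact subsets of the fan.

For $S=\mathbb N_0$ we have $u_S=z/(1-z)-f$. Multiplying by $1-z$ under the supremum turns the equation $\Gamma_S(a,1-a)=a-v$ into $a-v=\max_z(j(z)-vz)$. Thus $G_S=G$. This proves (i) for every choice of the parameters.

We choose the parameters inductively. Let $I_1\subset I_2\subset\cdots$ be compact intervals exhausting the fan. Suppose that $K_j,M_j,\Theta_j$ are fixed for $j<k$, together with a lower bound $B_k$ for $K_k$ and $M_k$. We start with $B_1=n_0+2$.

*Choice of $K_k$.* Let $S=\mathbb N_0\setminus\{K\}$. By Appendix A, $V_S\to V_{\mathbb N_0}$ uniformly as $K\to\infty$. We can therefore choose $\alpha$, and then $K=K_k\ge B_k$, so that Lemma 4 applies and both $V_S^{-1}(I_k)$ and $V_{\mathbb N_0}^{-1}(I_k)$ lie in $[2\alpha,p-2\alpha]$. By (A3), $G_S>G$ on $I_k$.

*Choice of $M_k$.* Consider the $k$th truncated process as $M\to\infty$, with $t=\lceil p^{-M}\rceil$ and $t'=[\sqrt t\,]$. The rows are heavy independently with probability $p^M$. We use three events.

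- With probability tending to $1/e$, none of the first $t$ rows is heavy. Then (17) applies at time $t$.
- With probability tending to $(1-p)/(4e)$, exactly one of them is heavy and it lies in the range of Lemma 4. Apply that lemma with $i=[at]$ and $a=V_S^{-1}(v)-\delta'$. Here $\delta'>0$ is smaller than $\alpha$ and $\min_{I_k}G_S$, and so small that $v-V_S(a)<\delta/2$ on $I_k$. Then (9) gives $J([vt],t)\le(G_S(v)-\delta')t+1$ with conditional probability tending to one.
- With probability tending to one, none of the first $t'$ rows is heavy. Then (17) applies at time $t'$.

Consequently there is $\delta_k\in(0,1)$ such that, for all large $M$ and all $v\in I_k$,
$$
\mathrm{Prob}\bigl[\,|J([vt],t)-tG_S(v)|\le\delta_kt/k\,\bigr]\ge \frac1e-\frac{\delta_k}k, \tag{18}
$$
$$
\mathrm{Prob}\bigl[J([vt],t)\le t(G_S(v)-\delta_k)\bigr]\ge\frac{1-p}{4e}-\frac{\delta_k}k, \tag{19}
$$
$$
\mathrm{Prob}\bigl[J([vt'],t')\ge t'(G(v)+\delta_k)\bigr]\ge1-\frac{\delta_k}k. \tag{20}
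$$
Fix such an $M=M_k\ge B_k$, large enough that $\varepsilon(\tau)\le\delta_k/4$ for all $\tau\ge t'$. Call the two times $t_k$ and $t_k'$.

*Choice of $\Theta_k$ and $B_{k+1}$.* Take $0<\Theta_k\le\min\{\Theta_{k-1},\,\delta_k/(kt_k^2)\}$. Take $B_{k+1}\ge\max(K_k,M_k)+2$ so large that $\mathrm{Prob}[X(0,t_k)\ge B_{k+1}]\le\delta_k/k$.

Up to time $t_k$ there are at most $t_k^2$ updates of nonempty finite clusters. The full and the $k$th truncated process can be coupled to agree unless one of these updates draws $r\ge k$, or the emitted mass reaches $B_{k+1}$. Whatever the later parameters are, (18)–(20) thus hold for the full rule, with $3\delta_k/k$ in place of $\delta_k/k$ on the right sides. This completes the construction.

For $k\ge2$ the ranges of $J$ in (18) and (19) are at least $\delta_kt_k/2$ apart. Every number $c$ has distance at least $\delta_kt_k/4\ge\varepsilon(t_k)t_k$ from one of them. This proves (ii).

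Suppose that $(J([vt],t)-c_t)/b_t$ converges in law. Tightness and the same separation show that $\delta_kt_k/b_{t_k}$ is bounded. By (18), intervals of length $O(1/k)$ then carry probability at least $1/e-o(1)$. The limit therefore has an atom, which proves (iii).

Finally, $J\ge0$ and (20) give $\mathbb EJ([vt_k'],t_k')\ge t_k'(G(v)+\delta_k/2)$ for large $k$. This proves (iv). ∎

## IV. Conclusions

Among fragmentation processes with one step of memory, the stationary state and current of the integrable process do not imply its random matrix current distribution. For positive balanced rules with the tail bound (10) they do determine the rarefaction fan. The resulting estimate $o(t)$ for the fluctuations is the best possible one in this class. In continuous time, an arbitrarily small uniform change of the TASEP rates can bring the stationary variance exponent arbitrarily close to 1 at high density.

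Both examples have nearest-neighbour interactions in the cluster variables and cluster sizes with exponential tails in the stationary state. Their anomalous behaviour comes from unbounded relaxation times of large clusters, which the static input of KPZ scaling theory does not detect.

The examples do not have finite range in the occupation variables, so they leave universality for finite-range lattice gases untouched. We also do not know whether the lower bound for the step initial state can be made to hold at all large times.

## Appendix A: The functions $u_S$ and $\Gamma_S$

We omit the index when $S=\mathbb N_0$. Then $W=(1-pz)/(1-z)$ and $u=z/(1-z)-f$, so
$$
\frac{u'}{f'}=\frac{(1-pz)^2}{p(1-z)^2}-1,\qquad \Bigl(\frac{u'}{f'}\Bigr)'=\frac{2(1-p)(1-pz)}{p(1-z)^3}.
$$
For $S=\mathbb N_0\setminus\{K\}$ we have $W_S=W(1-E)$, where $E(z)=(1-p)(1-z)z^K/(1-pz)$.

Since $(1-z)^sz^{K-3}=O(K^{-s})$ for fixed $s$, we get $(1-z)^r|E^{(r)}(z)|=O(1/K)$ for $r\le3$, uniformly in $z$. The same bounds hold for $\ln(1-E)$. As $u_S-u=z(\ln(1-E))'$, it follows that
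$$
\bigl(u_S'/f'\bigr)'=\bigl(u'/f'\bigr)'\,\bigl(1+O(1/K)\bigr). \tag{A1}
$$
Both $u_S'/f'$ and $u'/f'$ equal $1/f_1$ at $z=0$. Hence there is $K_*(p)\ge4$ such that for $K\ge K_*$ the function $\chi_S$ decreases strictly from $f_1$ to 0.

The derivative of $bf-au_S$ is $u_S'\,(b\chi_S-a)$. This locates the supremum in (11). It also shows that, for $b>0$, $\Gamma_S(a,b)$ vanishes exactly when $a\ge bf_1$.

On the closed quadrant $\Gamma_S$ is continuous, convex and homogeneous of degree one, with $0\le\Gamma_S(a,b)\le\Gamma_S(0,b)=bf_1$. Convexity gives
$$
\Gamma_S(a-\Delta,b)\le\Gamma_S(a,b)+\Delta\,bf_1/a\qquad(0\le\Delta\le a). \tag{A2}
$$
Integrating (A1) twice gives $u_S=u\,(1+O(1/K))$. So $\Gamma_S\to\Gamma$ uniformly on bounded sets as $K\to\infty$.

Finally,
$$
\Gamma_S(a,1-a)>\Gamma(a,1-a)\qquad\text{if } 0<a<p\ \text{ and }\ K>f_1/a. \tag{A3}
$$
Indeed, the maximizer $z\in(0,1)$ for $\Gamma$ satisfies $u(z)\le f_1/a<K$. Excluding a value above the mean lowers the mean, so $u_S(z)<u(z)$.

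## Appendix B: The size of the pieces

We prove (10). For the $k$th truncated rule, read $\Theta_j=0$ for $j\ge k$.

The resting parts that enter a row are independent of its source piece and its random draws. Given these resting parts, the pieces along the row form a Markov chain. Initially $\mathrm{Prob}[m\ge y]\le p^y$.

Suppose that one step of this chain enters a set with probability at most $\theta C_1$, and leaves it from each of its states with probability at least $\theta c$. Then any bound on the probability of the set that is at least $C_1/c$ is preserved by the step, whatever the value of $\theta$.

In step 2 of the rule, $y$ is conditioned on an interval. Its smallest element is $y_0=0$ if $r\ge\lambda(m)$, and $y_0=M_{\lambda(m)}$ otherwise. Each possible value $y$ has conditional probability between $(1-p)p^{y-y_0}$ and $p^{y-y_0}/(1-p)$. At least one of $y_0$ and $y_0+1$ leaves a resting part of rank 0. Put $c=p(1-p)$, and let $j$ be the rank of the incoming resting part.

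First take the set $\{\lambda(m)=q\}$ with $q\ge1$, and let $\theta=\Theta_{\max(j,q)}$. Entering it requires $r\ge\max(j,q)$ and $y_0=0$, so it has probability at most $\theta p^{M_q}/(1-p)^2$. Leaving it for size 0 or 1 has probability at least $\theta c$. Hence $\mathrm{Prob}[\lambda(m)=q]\le Cp^{M_q}$ along the whole row. For $q=0$ this bound is trivial.

Next take the set $[y,M_{q+1})$ with $M_q+2\le y<M_{q+1}$. If $j>q$, the same argument applies with $\theta=\Theta_j$ and $p^y$ in place of $p^{M_q}$. If $j\le q$, the set is left for $y_0$ or $y_0+1$ with probability at least $c$. It is entered with probability at most
$$
\frac{p^y+\mathrm{Prob}[\lambda(m)=q]\,p^{y-M_q}}{(1-p)^2}\le Cp^y .
$$
Its probability therefore stays below $C'p^y$. The sizes $M_q$ and $M_q+1$ are covered by the first bound. This proves (10). ∎
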